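# Hessian Eigenmaps without Neighbors: parametrization recovery in high intrinsic dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Grimes showed that a manifold which is locally isometric to an open connected subset of $\mathbb{R}^d$ determines its own parametrization. Their algorithm, like its competitors, works on small neighborhoods of the data points. Such neighborhoods contain no other data until the sample size is exponential in $d$.

We show that this exponential cost can be avoided. We put local isometry, openness and connectedness in a quantitative form that does not deteriorate with $d$. Under these assumptions the isometric coordinates can be recovered, to any fixed mean-square accuracy per coordinate, from a number of samples that is *polynomial in the intrinsic dimension* and independent of the ambient dimension. The parameter law is unknown, and its support need not be convex. No single exponent works for all values of the regularity constants.

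When the embedding and its inverse are unknown smooth networks of bounded depth and bounded operator norms, recovery also takes *polynomial time*. The algorithm consists of a polynomial regression, a convex Hessian criterion, and a principal components analysis.

**Keywords:** Manifold Learning; Hessian Eigenmaps; Local Isometry; Curse of Dimensionality; Geometric Rigidity; Denoising.

## 1 Introduction

The Hessian Eigenmaps article [1] gave manifold learning a general identifiability principle. If the data manifold is locally isometric to an open connected set $\Theta\subset\mathbb{R}^d$, then the functions with vanishing Hessian are exactly the affine functions of the hidden parameters. This removed the convexity required by Isomap [2].

The examples motivating that work are faces with many muscles, limbs with many joints, and scenes with several moving objects. In such examples $d$ is easily large. The available guarantees for recovering isometric coordinates or geodesic distances from $N$ samples have errors like $N^{-c/d}$ [3, 4]. They say nothing until $N$ is exponential in $d$.

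In this paper we recover the parametrization from $N=d^k$ samples, where $k$ depends only on the desired accuracy and a regularity constant. At this sample size no two observations are close to each other.

The main step is a stability theorem whose constants do not depend on dimension: two locally isometric models that produce nearly the same data have nearly the same coordinates. Here "nearly" allows a small error in *every* coordinate. The two manifolds may therefore be separated by a small multiple of $\sqrt d$, which can far exceed their radii of curvature, so we cannot compare them by projecting one onto the other. We instead use an entropy argument to align their tangent planes, and then show that each coordinate system has small Hessian with respect to the other.

We also give a version of Hessian Eigenmaps in which global polynomials replace local neighborhoods. We prove that it succeeds in polynomial time for layered embeddings. These include products of punctured Swiss Rolls that have been repeatedly rotated and bent.

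## 2 Notation and Motivation

Let $\theta$ be a random parameter in $\mathbb{R}^d$, $d\ge2$, and let $m=\psi(\theta)\in\mathbb{R}^n$. We observe independent copies $m_i=\psi(\theta_i)$, $i=1,\dots,N$. Both $\psi$ and the law of $\theta$ are unknown. Each parameter varies over a range of order one, so the data cloud has radius of order $\sqrt d$.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. Lipschitz constants refer to these norms. The operator and nuclear norms are $|\cdot|_{op}$ and $|\cdot|_*$. For a random vector, matrix or tensor of any size, put

$$\|X\|=\big(\mathbb{E}|X|^2/d\big)^{1/2}.$$

The letter $Z$ denotes a standard Gaussian vector.

**High-Dimensional Recovery Problem:** *From $(m_i)$, construct $\hat\phi:\mathbb{R}^n\to\mathbb{R}^d$ such that, for some orthogonal $U$ and some $\tau\in\mathbb{R}^d$,*

$$\|\hat\phi(m)-U\theta-\tau\|\le\epsilon,\qquad \frac1{Nd}\sum_{i=1}^N|\hat\phi(m_i)-U\theta_i-\tau|^2\le\epsilon^2. \tag{1}$$

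The first expectation is over a new observation, with the sample held fixed.

To see the difficulty, suppose that $\theta$ has density at most $B^d$. The volume of a ball gives

$$\mathbb{P}\big(|\theta_1-\theta_2|\le \sqrt d/(9B)\big)\le 2^{-d}.$$

So when $N\ll 2^{d/2}$, with high probability all the $\theta_i$ are separated by a fixed fraction of the radius of the cloud.

## 3 Local Isometry in High Dimensions

In [1], $\psi$ is a smooth, locally isometric embedding of an open connected set. The coordinates are found in the nullspace of

$$\mathcal{H}(f)=\mathbb{E}\,|D^2(f\circ\psi)(\theta)|^2,$$

which can be computed from the manifold alone. Two questions arise when $d$ is large:

(Q1) Is this identification stable, uniformly in $d$?

(Q2) Can it be carried out without neighboring data points?

We need quantitative forms of the assumptions. Fix $B\ge1$. Call a $C^3$ map $\psi:\mathbb{R}^d\to\mathbb{R}^n$ *$B$-tame* if, at every point and for all unit vectors $v,\xi$,

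$$|\partial_v\psi|,\quad |\partial_vD\psi|,\quad |\partial_vD^2\psi|,\quad |D^2\langle\xi,\psi\rangle|\ \le\ B.$$

Applying the last bound to each column of a matrix $E$ gives

$$|E^TD^2\psi|\le B|E|. \tag{2}$$

Tameness includes the usual smoothness condition. Suppose the directional derivatives of $\tilde\psi$ of orders one to three are bounded by $B$. Then $\sqrt d\,\tilde\psi(\cdot/\sqrt d)$, which is the same embedding in our units, is $B$-tame. Tame maps can also bend much more sharply, as Section 7 shows.

Write $J=D\psi$. A *$(B,\eta)$-model* is a triple $(\theta,\psi,\phi)$ satisfying the following.

(HD1) *Local Isometry.* The map $\psi$ is $B$-tame, and $\|J(\theta)^TJ(\theta)-I\|\le\eta$.

(HD2) *Embedding.* The map $\phi:\mathbb{R}^n\to\mathbb{R}^d$ is $B$-Lipschitz, and $\|\phi(m)-\theta\|\le\eta$.

(HD3) *Openness.* The parameter has a density, with differential entropy $\mathrm{Ent}(\theta)\ge-d\log B$. A density bounded by $B^d$ suffices.

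(HD4) *Connectedness.* The parameter has the law of $S(Z)$ for some $B$-Lipschitz map $S:\mathbb{R}^q\to\mathbb{R}^d$, $q\le Bd$.

The case $\eta=0$ is exact local isometry. Isometry is required only where the parameter lives. The map $S$ is unknown and need not be injective, so the parameters may be dependent and their support may have holes.

From (HD3), (HD4) and the Gaussian Poincaré inequality we obtain, for locally Lipschitz vector-valued $f$,

$$\|f(\theta)-\mathbb{E}f(\theta)\|\le B\|Df(\theta)\|. \tag{3}$$

Also $\|\theta-\mathbb{E}\theta\|\ge(B\sqrt{2\pi e})^{-1}$ by (HD3), so for small $\epsilon$ no constant estimator satisfies (1).

Throughout, $C$ denotes a constant depending only on $B$.

## 4 Rigidity and Sample Size

Our first result answers (Q1).

**Theorem 1** *Let $0<\delta\le1/2$. Let $(\theta,\psi,\phi)$ and $(\theta',\psi',\phi')$ be $(B,\delta)$-models with the same $d$ and $n$, coupled so that $\|m-m'\|\le\delta$. Then there are an orthogonal $U$ and a vector $\tau$ with*

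$$\|\theta'-U\theta-\tau\|\le C\,(\log 1/\delta)^{-1/4}.$$

*The constant does not depend on $d$ or $n$.*

The proof, in Appendix A, uses (HD4) only through (3). If both parameters have Fisher information at most $B^2d$, the bound improves to $C\delta^{1/4}$.

Thus any model that roughly reproduces the law of the data has roughly the correct coordinates. Such a model can be selected from a polynomial sample, which answers (Q2).

**Theorem 2** *For every $B$ and $\epsilon>0$ there are $\eta>0$ and $k$ with the following property. For all $d$, all $n$ and all $N\ge d^k$, there is an estimator $(\hat\psi,\hat\phi)$ such that in every $(B,\eta)$-model, with probability at least $1-\epsilon$, (1) holds and*

$$\|\hat\psi(U\theta+\tau)-\psi(\theta)\|\le\epsilon.$$

The exponent cannot be made universal.

**Theorem 3** *For every integer $k\ge2$ there is a $B$ with the following property. Fix $\eta>0$, and let $n=d^2$ and $N=d^k$. For any estimators $\hat\theta_i$ and all large $d$, there is a $(B,\eta)$-model with standard Gaussian $\theta$ in which*

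$$\min_{U,\tau}\frac1{Nd}\sum_i|\hat\theta_i-U\theta_i-\tau|^2\ge0.99$$

*with probability tending to one as $d\to\infty$.*

The estimator $\hat\theta_i=0$ has error about $1$ here. Theorems 2 and 3 are proved in Appendices B and C.

## 5 Polynomial Hessian Eigenmaps

The estimator of Theorem 2 uses exhaustive search. We now give an efficient one for layered embeddings.

A *$B$-network* is a composition of at most $B$ layers between spaces of dimension at most $Bd$. Each layer is of one of two kinds:

- An *affine layer* has a linear part of operator norm at most $B$.
- An *activation* splits its input into disjoint blocks and applies a separate $C^4$ function to each. These functions have at most $B$ inputs and outputs, and their derivatives of orders one to four are bounded by $B$.

The matrices may be dense, and neither they nor the activations are known.

**Polynomial Hessian Eigenmaps Algorithm:**

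**Input:** Points $m_1,\dots,m_N$ in $\mathbb{R}^n$, split into three equal batches.

**Parameters:** The dimension $d$, a scale $\delta$, a degree $\ell$, and a threshold $\kappa$.

**Constraints:** All polynomial maps have degree at most $\ell$, and their coefficient vectors have norm at most $d^\ell$.

**Output:** A polynomial map $\hat\phi:\mathbb{R}^n\to\mathbb{R}^d$.

**Procedure:**

- *Center.* Take the mean of the first batch as the origin.

- *Fit a Denoiser.* Draw $\sigma\in[\delta,\sqrt\delta]$ with $\log\sigma$ uniform. On the second batch, find the polynomial map $\hat\pi$ minimizing $\sum_i|\hat\pi(m_i+\sigma Z_i)-m_i|^2$, where the $Z_i$ are independent Gaussian vectors.

- *Obtain Tangent Planes.* Let $\hat P(x)$ be the rank-$d$ orthogonal projector nearest to $\mathbb{E}_Z D\hat\pi(x+\sigma Z)$.

- *Form the Hessian Criterion.* For a polynomial map $F=(F_a)$ with any number of components, put $Q_F=\sum_a(D^2F_a)^2$ and
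$$\mathcal{L}(F;x)=\sum_a|\hat P\,D^2F_a\,\hat P|^2+|DF^TDF-\hat P|_*+\operatorname{tr}(Q_F-\kappa I)_+, \tag{4}$$
with all terms evaluated at $x$.

- *Find an Approximate Nullspace.* Minimize the average of $\mathcal{L}(F;m_i)$ over the third batch.

- *Choose a Basis.* Let the columns of $W$ be the $d$ leading principal directions of the points $F(m_i)$. Output $\hat\phi=W^TF$.

**Theorem 4** *For every $B$ and $\epsilon>0$ there are $\delta,\ell,\kappa,k$ with the following property. In every $(B,0)$-model in which $\psi$ and $\phi$ are $B$-networks, and for $N\ge d^k$, the algorithm achieves (1) in at most $Nd^k$ arithmetic operations, with probability at least $1-\epsilon$.*

The proof is in Appendix D.

**Remarks.**

- *The Three Terms.* The second term of (4) makes $F$ isometric along the manifold and constant, to first order, across it. For such $F$, the first term is the Hessian of [1]. The third prevents $F$ from concentrating its curvature in the few directions where $\hat P$ is wrong.

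- *Convexity.* Write $F$ as a matrix $A$ times the vector of monomials. Then $DF^TDF$, $Q_F$ and the first term of (4) are linear in $G=A^TA$. So we minimize a convex function over $\{G\succeq0,\ \operatorname{tr}G\le d^{2\ell}\}$ and take $A=G^{1/2}$. No rank constraint is needed.

- *Precision.* It suffices to minimize the two average criteria to within $\delta^3$.

## 6 Comparison to Earlier Work

Arias-Castro and Chau [3] recover isometric coordinates on convex domains, with error of the order of the squared fill distance. Aamari, Berenfeld and Levrard [4] estimate geodesic distances on $C^s$ manifolds at rate $(\log N/N)^{s/d}$. These results and their lower bounds concern fixed $d$ and vanishing error. We fix the error and let $d$ grow. We know of no earlier guarantee for general nonlinear isometric parametrizations with a sample subexponential in $d$.

The closest predecessor of Theorem 1 is due to Buchholz and Schölkopf [5]. Building on [6] and the rigidity theorem of [7], they prove approximate identifiability for approximate local isometries. They need less smoothness than we do and obtain a linear error bound. However, their constant depends on $d$ and the domain, and their two models must generate exactly the same data law. Theorem 2 requires removing both restrictions.

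Efficient learning of nonlinear generative models is known for random sparse networks [8] and for smoothed polynomial images of a Gaussian [9]. Theorem 4 assumes isometry, but allows worst-case weights and an unknown latent law.

Several of our tools are borrowed:

- Polynomial approximation of Lipschitz functions yields polynomial sample sizes in regression; see Bizeul and Klartag [10]. Appendix B combines this with minimum-distance selection [11].
- Tangent planes have been read from denoisers in [12].
- Gram-matrix relaxation is the basis of Maximum Variance Unfolding [13].
- Global bases replace neighborhood graphs for Laplacians in [14].
- The relation between dimension and denoising error is studied in [15].

## 7 Example

Let $\theta$ consist of $d/2$ independent points, each uniform on the punctured square $[-2,2]^2\setminus(-1,1)^2$. Condition (HD3) is clear. For (HD4), let $s(v)$, $0\le v\le1$, traverse the boundary of $[-1,1]^2$ at constant speed. The map $(u,v)\mapsto\sqrt{1+3u}\,s(v)$ is Lipschitz on $[0,1]^2$ and has constant Jacobian. Compose it with the Gaussian distribution function in each variable.

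Fix a smooth embedded unit-speed plane curve $c$ that agrees with a straight line outside a bounded set. It may contain a spiral. It has a smooth left inverse on $\mathbb{R}^2$ with bounded derivatives. Applying $c$ to every second coordinate of $\theta$ gives a product of $d/2$ punctured Swiss Rolls like the one in [1].

Now rotate the ambient space arbitrarily, apply $c$ to any set of the new coordinates, and repeat a fixed number of times. Each step is an isometric embedding with a layered left inverse. By Lemma 7(a), the result satisfies the assumptions of Theorem 4 with $B$ independent of $d$. This remains true if $\theta$ is first replaced by its image under a map with bounded bi-Lipschitz constant, which can make the parameters dependent.

Every measurement can now depend nonlinearly on every parameter. Already for the original product, Hoeffding's inequality shows that all interpoint distances agree to within a factor $1+o(1)$ when $N=e^{o(d)}$. Nevertheless, the algorithm unrolls the manifold in polynomial time.

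## 8 Discussion

Local isometry can identify the parameters even when the sample contains no neighboring points. The assumptions of [1] keep their roles. Openness lets us differentiate relations that hold on the data, and connectedness lets us conclude that a function with small Hessian is nearly affine.

The exponents in our proofs are very large, and we make no claim about practical performance. The accuracy is per coordinate, so a small fraction of the parameters may be missed. The map $\psi$ must be tame on all of $\mathbb{R}^d$, which excludes images with unblurred edges. Theorem 3 uses a vanishing but nonzero $\eta$. We do not know whether it holds for $\eta=0$, or whether the whole class in Theorem 2 admits an efficient algorithm.

## A Appendix: Proof of Theorem 1

Put $\omega=(\log1/\delta)^{-1/4}$, and note that $\delta^{1/4}\le C\omega^2$. The first lemma says that a map which is small on the data has a small derivative there, in a weak sense.

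**Lemma 5** *There is an $r\in[\delta,\sqrt\delta]$ such that the following holds for $Y=\theta+rZ$, with $Z$ independent of $\theta$. Let $F:\mathbb{R}^d\to\mathbb{R}^p$ and $A:\mathbb{R}^d\to\mathbb{R}^{p\times d}$ be $L$-Lipschitz, with $\|F(\theta)\|\le L\delta$ and $|A|_{op}\le L$. Then, whatever $p$ is,*

$$|\mathbb{E}\langle DF(Y),A(Y)\rangle|\le CL^2\omega^2d.$$

**Proof of Lemma 5.** Let $\iota(r)=\|\mathbb{E}[Z\mid\theta+rZ]\|$. The Fisher information of $\theta+rZ$ is $d\,\iota(r)^2/r^2$, so de Bruijn's identity reads

$$\partial_r\,\mathrm{Ent}(\theta+rZ)=d\,\iota(r)^2/r.$$

For $r\le1$ this entropy lies between $-d\log B$ and $\frac d2\log(2\pi e(B^2+1))$, by (HD3) and (3). Hence $\int_\delta^{\sqrt\delta}\iota(r)^2\,dr/r\le C$. Choose $r$ in this range with $\iota(r)\le C\omega^2$.

Put $\rho=\sqrt r$ and $\bar A(x)=\mathbb{E}A(x+\rho Z')$, with $Z'$ Gaussian. Then $|\bar A|_{op}\le L$ and $|\bar A-A|\le L\rho\sqrt d$. The row-wise divergence satisfies

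$$|\operatorname{div}\bar A(x)|=\rho^{-1}\big|\mathbb{E}[A(x+\rho Z')Z']\big|\le L\sqrt d/\rho.$$

Also $\|F(Y)\|\le2Lr$. Gaussian integration by parts, applied to the vector field $\bar A^TF$, gives

$$\mathbb{E}\langle DF,\bar A\rangle=r^{-1}\mathbb{E}\big\langle\bar A^TF,\mathbb{E}[Z\mid Y]\big\rangle-\mathbb{E}\langle F,\operatorname{div}\bar A\rangle,$$

with all fields evaluated at $Y$. The right side is at most $2L^2(\iota(r)+r/\rho)d$ in absolute value. Since $|DF|\le L\sqrt d$, replacing $\bar A$ by $A$ costs at most $L^2\rho d$. $\square$

If $\theta$ has Fisher information at most $B^2d$, so does $\theta+rZ$, and then $\iota(r)\le Br$. Taking $r=\delta$ allows $\omega=\delta^{1/4}$ throughout this appendix.

Next we need a stable form of a fact used in [1]: the second derivatives of an isometric embedding are normal to it. Let $\Gamma=J^TD^2\psi$, that is, $\Gamma_{ijk}=\langle\partial_i\partial_j\psi,\partial_k\psi\rangle$.

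**Lemma 6** *The field $\Gamma$ is $C$-Lipschitz, and $\|\Gamma(\theta)\|\le C\omega$.*

**Proof of Lemma 6.** We have $\partial_v\Gamma=(\partial_vJ)^TD^2\psi+J^T\partial_vD^2\psi$. By tameness and (2), its norm is at most $2B^2$.

The metric $g=J^TJ$ is $2B^2$-Lipschitz. Since $\partial_ig_{jk}=\Gamma_{ijk}+\Gamma_{ikj}$, its derivative is $4B^2$-Lipschitz. Lemma 5 with $F=g-I$ and $A=Dg$ gives $\|Dg(Y)\|\le C\omega$, and therefore $\|Dg(\theta)\|\le C\omega$. Finally, use the classical identity $2\Gamma_{ijk}=\partial_ig_{jk}+\partial_jg_{ik}-\partial_kg_{ij}$. $\square$

We now compare the two models. Primes refer to the second one. Define on $\mathbb{R}^d$

$$T=\phi'\circ\psi,\qquad F=\psi-\psi'\circ T,\qquad K=J'\circ T,\qquad R=K^TJ.$$

All four are $C$-Lipschitz, and $K$, $R$ and $DT$ have operator norm at most $C$. Fields inside $\|\cdot\|$ are evaluated at $\theta$ unless otherwise indicated. By (HD2), $\|T-\theta'\|\le C\delta$. Using (HD1) and Lemma 6 for the second model, we get

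$$\|F\|\le C\delta,\qquad\|K^TK-I\|\le C\delta,\qquad\|\Gamma'\circ T\|\le C\omega. \tag{A1}$$

*The tangent planes agree.* The field $E=J-KR$ is $C$-Lipschitz, with $|E|_{op}\le C$. Almost everywhere,

$$DF=E+K(R-DT),\qquad K^TE=(I-K^TK)R.$$

Hence $|E|^2\le\langle DF,E\rangle+C\sqrt d\,|K^TK-I|$. Take expectations at $Y$. Lemma 5 bounds the first term by $C\omega^2d$, and (A1) bounds the second by $Crd$. So $\|E(Y)\|\le C\omega$, and thus $\|E\|\le C\omega$.

Put $E'=K-JR^T$. We have

$$R^TR=J^TJ-J^TE,\qquad E'=K(I-RR^T)-ER^T.$$

Since $R$ is square, $|RR^T-I|=|R^TR-I|$. Therefore

$$\|E\|+\|E'\|+\|R^TR-I\|\le C\omega. \tag{A2}$$

*The matrix $R$ is nearly constant.* Differentiating $R=K^TJ$ gives

$$|DR|\le|K^TD^2\psi|+C\,|J^T(D^2\psi')\circ T|.$$

Substitute $K^T=RJ^T+E'^T$ in the first term and $J^T=R^TK^T+E^T$ in the second. By (2),

$$|DR|\le C\big(|\Gamma|+|E'|+|\Gamma'\circ T|+|E|\big).$$

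Thus $\|DR\|\le C\omega$, and (3) gives $\|R-\bar R\|\le C\omega$ for $\bar R=\mathbb{E}R(\theta)$. By (A2), $|\bar R^T\bar R-I|\le C\omega\sqrt d$. An orthogonal polar factor $U$ of $\bar R$ satisfies $|\bar R-U|\le|\bar R^T\bar R-I|$. Hence $\|R-U\|\le C\omega$.

*The coordinates agree.* We have no control on $DT$, so we correct $T$ by one Newton step. Let $T_1=T+K^TF$. Then $\|T_1-\theta'\|\le C\delta$, and

$$DT_1=R+(I-K^TK)\,DT+\big(F^T(D^2\psi')\circ T\big)\,DT.$$

By (2) and (A1), $\|DT_1-U\|\le C\omega$. Applying (3) to $T_1(x)-Ux$ proves Theorem 1. $\square$

## B Appendix: Proof of Theorem 2

Let $\delta$ be small, set $\eta=\delta$, and keep the notation $\omega$. We may take $q=\lfloor Bd\rfloor$ in every model. The estimator uses three batches of size $N_0=d^{k_0}$, where $k_0$ is large in terms of $B$ and $\delta$. Write $\mathcal{W}_1,\mathcal{W}_2$ for the Wasserstein distances.

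With probability at least $1-\delta$, the mean of the first batch is at distance less than $\sqrt d$ from $\mathbb{E}m$. Take it as the origin. By Gaussian concentration, every model with $|\mathbb{E}m|<\sqrt d$ has $\mathbb{E}|m|^4\le Cd^2$.

*Reducing the ambient dimension.* In any model, $G=\psi\circ S$ is $B^2$-Lipschitz and $DG$ has rank at most $d$. Let $G_0$ be the part of its Hermite expansion of degree less than $\ell=\lceil\delta^{-2}\rceil$. Then

$$\|G(Z)-G_0(Z)\|^2\le\|DG(Z)\|^2/\ell\le B^4\delta^2.$$

There are $p\le(q+1)^\ell$ Hermite polynomials of these degrees, so $G_0$ takes values in a subspace of dimension at most $p$.

Let $\Sigma=\mathbb{E}mm^T$, and let $\hat\Sigma$ be its estimate from the second batch. Then $\mathbb{E}|\hat\Sigma-\Sigma|^2\le Cd^2/N_0$. Let $\Pi$ project onto the $\min(p,n)$ leading eigenvectors of $\hat\Sigma$. Comparing with a subspace containing the range of $G_0$, we get

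$$\|(I-\Pi)m\|^2\le B^4\delta^2+\sqrt{2p}\,|\hat\Sigma-\Sigma|/d.$$

This is less than $4B^4\delta^2$ with probability at least $1-\delta$.

*Selecting a model.* Let $\mathcal{C}$ be the set of data laws of $(B,\delta)$-models with $|\mathbb{E}m'|<\sqrt d$ and $\|(I-\Pi)m'\|<2B^2\delta$. It contains the true law $\mu$.

Each member of $\mathcal{C}$ is within $\mathcal{W}_2$-distance $3B^2\delta\sqrt d$ of the law of its own $\Pi G_0'(Z)$. With the $L^2$ norm, these polynomial maps lie in a ball of radius $C\sqrt d$ in a space of dimension at most $p^2$. So $\mathcal{C}$ has a net $\mu_1,\dots,\mu_M\in\mathcal{C}$ of radius $C\delta\sqrt d$, with $\log M\le p^2\log(C/\delta)$. The net can be chosen measurably from a fixed countable $\mathcal{W}_2$-dense family of data laws.

For each pair $b,c$, choose a $1$-Lipschitz $f_{bc}$ with $\mu_bf_{bc}-\mu_cf_{bc}=\mathcal{W}_1(\mu_b,\mu_c)$. Let $\hat\mu$ be the empirical law of the third batch. Choose $\hat a$ to minimize

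$$\Delta(a)=\max_{b,c}|\mu_af_{bc}-\hat\mu f_{bc}|.$$

By Gaussian concentration, $\max_{b,c}|\mu f_{bc}-\hat\mu f_{bc}|\le\delta\sqrt d$, except with probability at most $2M^2\exp(-N_0\delta^2d/2B^4)\le\delta$. If $\mu_a$ is the net point nearest to $\mu$, then

$$\mathcal{W}_1(\mu_{\hat a},\mu_a)\le\Delta(\hat a)+\Delta(a)\le2\Delta(a)\le C\delta\sqrt d.$$

Let $(\theta',\hat\psi,\hat\phi)$ be a model with data law $\mu_{\hat a}$. Couple it to the true model so that $\mathbb{E}|m-m'|\le C\delta\sqrt d$. Interpolating with the fourth moment gives $\|m-m'\|\le C\delta^{1/3}$. Theorem 1 and the Lipschitz bounds now give

$$\|\hat\phi(m)-U\theta-\tau\|+\|\hat\psi(U\theta+\tau)-m\|\le C\omega.$$

*The sample points.* The error $e(x)=\hat\phi(\psi(x))-Ux-\tau$ is $C$-Lipschitz. On the event just described, it therefore satisfies $|e(x)|^2\le C(d+|x-\mathbb{E}\theta|^2)$. Use this bound for the first $3N_0$ points, and independence for the others. The expectation of $(Nd)^{-1}\sum_i|e(\theta_i)|^2$ on that event is at most $C\omega^2+CN_0/N$. For $N\ge N_0/\delta$ and $\delta$ small in terms of $B$ and $\epsilon$, Markov's inequality completes the proof. $\square$

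## C Appendix: Proof of Theorem 3

Let $\ell=2k+3$. In this appendix, constants depend on $\ell$. Let $b(x)=\chi(|x|^2)x$, where $\chi$ is a fixed smooth function such that $b(x)=x/|x|$ for $|x|\ge1/2$. Put

$$\psi_0(x)=\sqrt{d/\ell}\;b(x/\sqrt d)^{\otimes\ell},\qquad\psi=A\psi_0,$$

where $A$ is an $n\times d^\ell$ matrix of independent $N(0,1/n)$ entries.

We use the tensor restricted isometry theorem [16]. For $0<s<1$ and $n\ge Cd/s^2$, it gives, with probability at least $1-e^{-d}$,

$$\big||At|^2-|t|^2\big|\le s|t|^2\quad\text{for all }t\in(\mathbb{R}^d)^{\otimes\ell}\text{ of rank at most }\ell^3.$$

Take $s=d^{-1/4}$, and call such an $A$ good.

*A good $A$ gives a model.* For $j=1,2,3$, the $j$th derivatives of $\psi_0$ in unit directions are tensors of rank at most $\ell^3$ and norm at most $Cd^{(1-j)/2}$. So $\psi$ is $C$-tame, by the observation following (2). For $|x|\ge\sqrt d/2$,

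$$D\psi_0^TD\psi_0=\frac d{|x|^2}\Big(I-\frac{xx^T}{|x|^2}\Big).$$

For Gaussian $\theta$, it follows that $\|J^TJ-I\|\le Cd^{-1/4}$.

Since $\ell$ is odd, unit vectors $u,v$ satisfy

$$|u^{\otimes\ell}-v^{\otimes\ell}|^2=2(1-\langle u,v\rangle^\ell)\ge|u-v|^2/2.$$

So $\psi(x)\mapsto\sqrt d\,x/|x|$, for $|x|\ge\sqrt d/2$, is a well-defined $C$-Lipschitz map. Let $\phi$ be a Kirszbraun extension of it. Then $\|\phi(m)-\theta\|\le Cd^{-1/2}$. Conditions (HD3) and (HD4) are immediate.

*The data carry almost no information.* Now average over all $A$. With probability tending to one, every $|\theta_i|\ge\sqrt d/2$. Given such $(\theta_i)$, the $n$ rows of the data matrix are independent centered Gaussian vectors with covariance $\frac d{\ell n}G$, where

$$G_{ij}=\big\langle\theta_i/|\theta_i|,\,\theta_j/|\theta_j|\big\rangle^\ell.$$

If $|G-I|\le1/2$, the Kullback–Leibler divergence from the law with $G=I$ is at most $n|G-I|^2$. Moreover,

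$$n\,\mathbb{E}|G-I|^2\le CnN^2d^{-\ell}=C/d.$$

So the joint law of parameters and data is within $o(1)$, in total variation, of a law under which they are independent.

Under independence, $\min_{U,\tau}\sum_i|\hat\theta_i-U\theta_i-\tau|^2$ is at least the residual sum of squares from regressing $\theta_i$ on $(1,\hat\theta_i)$. Given the data, this is chi-squared with at least $(N-d-1)d$ degrees of freedom. It exceeds $0.99Nd$ with probability tending to one. This conclusion holds on average over $A$, and hence for some good $A$. $\square$

## D Appendix: Proof of Theorem 4

In this appendix, a *network* means a $C$-network whose activations need only be $C^3$, with derivatives of orders one to three bounded by $C$. Let $P=J(\theta)J(\theta)^T$ be the tangent projector at $m$.

The derivative of a $C^1$ function vanishes almost everywhere on its zero set. Since $\theta$ has a density, we may therefore differentiate identities that hold almost surely. In particular $Dg(\theta)=0$, and so $J^TD^2\psi=0$ at $\theta$, almost surely.

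**Lemma 7**

*(a) Every network is $C$-tame.*

*(b) For every network $F$, point $x$ and $\sigma>0$, we have $\|F(x+\sigma Z)-F(x)-\sigma DF(x)Z\|\le C\sigma^2$.*

*(c) There is a network $\Phi$ such that, almost surely, $\Phi(m)=\theta$, $D\Phi(m)=J^T$, and $P\,D^2\Phi_a(m)\,P=0$ for all $a$.*

**Proof of Lemma 7.** (a) A single layer is tame, by summing over blocks. For a composition $F=f\circ h$ of tame maps,

$$D^2F=D^2f[Dh,Dh]+Df\,D^2h.$$

Multiplying one index of a tensor by a matrix of bounded operator norm increases its norm by at most a bounded factor. This gives the first, second and fourth tameness bounds. It also controls the terms of $\partial_vD^2F$ containing third derivatives. The remaining terms are $D^2f[\partial_vDh,Dh]$, its transpose, and $(\partial_{Dh\,v}Df)\,D^2h$. The first two are at most $C|\partial_vDh|$, by applying the second tameness bound for $f$ to each column. The last is at most $C|\partial_{Dh\,v}Df|$, by (2).

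(b) Use induction on the layers. Affine layers are immediate. Suppose the input to an activation is $y+\sigma AZ$ up to an error $C\sigma^2$ in $\|\cdot\|$, where $|A|_{op}\le C$. The Lipschitz bound handles this error. In block $\beta$, the Taylor remainder is at most $C\sigma^2|(AZ)_\beta|^2$, whose second moment is at most $C\sigma^4$. There are at most $Cd$ blocks.

(c) The chain rule computes $J(x)^Tw$ by a forward pass through $\psi$ followed by a backward pass. The backward pass uses transposed weight matrices and blockwise operations $(x_\beta,w_\beta)\mapsto Dh_\beta(x_\beta)^Tw_\beta$. Replace each such operation by $Dh_\beta(x_\beta)^T\sin w_\beta$, with the sine taken coordinatewise. Carrying the intermediate values along, we obtain a network $b(x,w)$ with $b(x,0)=0$ and $D_wb(x,0)=J(x)^T$. Set

$$\Phi(y)=\phi(y)+b\big(\phi(y),\,y-\psi(\phi(y))\big).$$

Then $\Phi(m)=\theta$ and $D\Phi(m)=D\phi+J^T(I-J\,D\phi)=J^T$. Differentiating $\Phi(\psi(\theta))=\theta$ twice gives $D^2\Phi[J,J]=-J^TD^2\psi=0$. $\square$

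The next lemma approximates networks by polynomials whose degree does not depend on $d$. The input coordinates need not be independent.

**Lemma 8** *Let $X$ be a $C$-Lipschitz image of a standard Gaussian vector, and let $F$ be a network. Suppose $|\mathbb{E}X|$ and $|\mathbb{E}F(X)|$ are at most $C\sqrt d$. For each $\gamma>0$ there is an $\ell=\ell(B,\gamma)$, and a polynomial map $p$ of degree at most $\ell$ and coefficient norm at most $d^\ell$, such that $\|p(X)-F(X)\|\le\gamma$.*

**Proof of Lemma 8.** We use Wick, or Appell, products [17]. For random vectors $u_1,\dots,u_j$ with all moments finite, let $[u_1,\dots,u_j]$ be the coefficient tensor of $t_1\otimes\cdots\otimes t_j$ in the formal series

$$e^{\sum_l\langle t_l,u_l\rangle}\Big/\,\mathbb{E}\,e^{\sum_l\langle t_l,u_l\rangle}.$$

It is multilinear in the random vectors, unchanged by adding constants to them, and centered if $j\ge1$. It is a polynomial in their values, and differentiating in the value of $u_l$ deletes $u_l$ from the bracket. Write $[u]^j$ when all entries equal $u$. Every polynomial $f$ has the expansion

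$$f(u)=\sum_j\frac1{j!}\big\langle\mathbb{E}D^jf(u),[u]^j\big\rangle. \tag{D1}$$

*A moment bound.* Let $h_1,\dots,h_j$ act on the same blocks, with boundedly many inputs and outputs per block, and with continuous derivatives of polynomial growth. We claim that, for every fixed tensor $T$ and $s\ge2$,

$$\big\|\langle T,[h_1(X),\dots,h_j(X)]\rangle\big\|_{L^s}\le C_{j,s}\,|T|\prod_{l=1}^j\max_\beta\|Dh_{l,\beta}(X_\beta)\|_{L^{2^js}}. \tag{D2}$$

The case $j=0$ is trivial. For $j\ge1$, use the Gaussian inequality $\|f(Z)-\mathbb{E}f(Z)\|_{L^s}\le C\sqrt s\,\|\nabla f(Z)\|_{L^s}$ [18], which passes to Lipschitz images. With Minkowski's inequality, it bounds the square of the left side by $C_s\sum_\beta\|\nabla_\beta\|_{L^s}^2$, where $\nabla_\beta$ is the gradient in block $\beta$.

This gradient is a sum of boundedly many terms, indexed by $l$ and by the outputs $i$ of block $\beta$. Each term is a row of $Dh_{l,\beta}$ multiplied by $\langle T^{l,i},[\cdots]\rangle$. Here the $l$th entry of the bracket is deleted, and $T^{l,i}$ is the slice of $T$ whose $l$th index equals $i$. Apply Hölder's inequality and the induction hypothesis with exponent $2s$. Since $\sum_i|T^{l,i}|^2=|T|^2$, (D2) follows.

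*Passing through one layer.* Say that a scalar polynomial $f$ has *size $K$ at $u$* if its degree is at most $K$ and $|\mathbb{E}D^jf(u)|\le K$ for all $j\ge1$. Let $h$ be a layer, and suppose $f$ has size $K$ at $h(X)$. We claim that for each $\gamma>0$, some polynomial $\tilde f$ of size $K'(B,K,\gamma)$ at $X$ satisfies

$$\|\tilde f(X)-f(h(X))\|_{L^2}\le\gamma,\qquad\mathbb{E}\tilde f(X)=\mathbb{E}f(h(X)).$$

If $h$ is affine, take $\tilde f=f\circ h$.

If $h$ is an activation, fix $\gamma_1\in(0,1)$ and choose a polynomial $p_\beta$ in each block with

$$\|D(p_\beta-h_\beta)(X_\beta)\|_{L^{2^{K+1}}}\le\gamma_1.$$

Its degree, and its coefficients in $X_\beta-\mathbb{E}X_\beta$, can be bounded in terms of $B,K,\gamma_1$. To see this, subtract $h_\beta(\mathbb{E}X_\beta)$, cut off outside a large cube centered at $\mathbb{E}X_\beta$, and periodize. Approximate in $C^1$ by a Fejér sum, and replace each exponential by a Taylor polynomial. Each step is uniform, since the blocks have bounded dimension and are uniformly subgaussian about their means.

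Let $p=(p_\beta)$ and $T_j=\mathbb{E}D^jf(h(X))$, and define

$$\tilde f(X)=\sum_j\frac1{j!}\langle T_j,[p(X)]^j\rangle.$$

Compare this with (D1), replacing $h$ by $p$ in one entry at a time. By (D2), the $L^2$ error is at most $C_K\gamma_1$, which is at most $\gamma$ for small $\gamma_1$.

To bound the size, write $\tilde f=f_1\circ p$. Each partial derivative $\partial_{i_1}\cdots\partial_{i_t}f_1$, evaluated at $p(X)$, is a sum of brackets paired with the corresponding slices of the $T_j$. So (D2) bounds

$$\sum_{i_1,\dots,i_t}\|\partial_{i_1}\cdots\partial_{i_t}f_1(p(X))\|_{L^4}^2\qquad(t\ge1)$$

in terms of $B,K,\gamma_1$. By the chain rule, each entry of $D^j\tilde f$ is a sum of boundedly many such partial derivatives, multiplied by derivatives of $p$. Since the blocks have bounded size, each tuple $(i_1,\dots,i_t)$ occurs in boundedly many entries. Hölder's inequality therefore bounds $\mathbb{E}|D^j\tilde f(X)|^2$ independently of $d$. This proves the claim.

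*Passing through the network.* The input to every layer is a $C$-Lipschitz image of a Gaussian. Start with one output coordinate, which has size $1$, and apply the claim from the last layer to the first. The errors add over boundedly many layers. Do this for each of the at most $Cd$ output coordinates, with a suitably reduced $\gamma$. Finally, (D1) and the bounds on the means show that the monomial coefficients are at most a fixed power of $d$. $\square$

**Sampling error and running time.** Let $\delta$ be small and $\omega=(\log1/\delta)^{-1/4}$. Choose $\ell$ large enough for the two applications of Lemma 8 below. The notation $O(1)$ now allows dependence on $B$ and $\delta$. As in Appendix B, after centering we may assume $|\mathbb{E}m|\le\sqrt d$.

Each empirical criterion below has a parameter set of dimension and radius $d^{O(1)}$. Its summands, and their Lipschitz constants in the parameter, are bounded by random variables with second moment $d^{O(1)}$. For such a class, the expected supremum of the difference between sample and population means is at most $d^{O(1)}/\sqrt N$ [19, Example 19.7 and Corollary 19.35]. For (4), we apply this conditionally on $\hat P$.

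Taking $k$ large, we may thus assume that all these differences are at most $\delta^3$, outside an event of probability $C\delta$. By Markov's inequality, we may also assume that both convex objectives are $d^{O(1)}$-Lipschitz. Projected subgradient descent then minimizes them to within $\delta^3$ in $Nd^{O(1)}$ operations. The remaining steps have the same cost.

**Lemma 9** *With probability at least $1-C\omega^2$, we have $\|\hat P(m)-P\|\le C\omega$.*

**Proof of Lemma 9.** Let $\pi=\psi\circ\Phi$ and $Y_\sigma=m+\sigma Z$. By Lemma 7,

$$\|\pi(Y_\sigma)-m-\sigma PZ\|\le C\sigma^2. \tag{D3}$$

So the normalized optimal risk $e(\sigma)=\sigma^{-2}\|m-\mathbb{E}[m\mid Y_\sigma]\|^2$ is at most $(1+C\sigma)^2$. It is also at most $C/\sigma^2$.

The information–MMSE identity [20] states that the mutual information satisfies

$$I(m;Y_\delta)=d\int_\delta^\infty e(\sigma)\,\frac{d\sigma}\sigma.$$

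On the other hand, $\|\theta-\phi(Y_\delta)\|\le C\delta$, because $n\le Bd$. By (HD3) and the Gaussian bound on entropy,

$$I(m;Y_\delta)=\mathrm{Ent}(\theta)-\mathrm{Ent}(\theta\mid Y_\delta)\ge d\log(1/\delta)-Cd.$$

Together these give

$$\int_\delta^1\big((1+C\sigma)^2-e(\sigma)\big)\frac{d\sigma}\sigma\le C,$$

with a nonnegative integrand. By Markov's inequality, the algorithm's $\sigma$ satisfies $e(\sigma)\ge1-\omega^2$ with probability at least $1-C\omega^2$.

Apply Lemma 8 to $\pi$ and $Y_\sigma$, with $\gamma=\delta^2$. It shows that the fitted denoiser satisfies

$$\|\hat\pi(Y_\sigma)-m\|^2\le\sigma^2(1+C\sqrt\delta).$$

The same bound holds for $\pi$. By Pythagoras, both $\hat\pi(Y_\sigma)$ and $\pi(Y_\sigma)$ are within $C\omega\sigma$ of $\mathbb{E}[m\mid Y_\sigma]$. With (D3), this gives

$$\|\hat\pi(Y_\sigma)-m-\sigma PZ\|\le C\omega\sigma.$$

For fixed $m$, the first Hermite coefficient in $Z$ of this residual is $\sigma(\mathbb{E}_ZD\hat\pi(m+\sigma Z)-P)$. Bessel's inequality gives $\|\mathbb{E}_ZD\hat\pi(m+\sigma Z)-P\|\le C\omega$. Passing to the nearest rank-$d$ projector at most doubles the error. $\square$

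We now analyze (4). For symmetric $H$, we have $|PHP-\hat PH\hat P|\le2|H(P-\hat P)|$. Since $0\preceq(P-\hat P)^2\preceq I$, every $F$ satisfies

$$\sum_a|P\,D^2F_a\,P-\hat P\,D^2F_a\,\hat P|^2\le4\kappa|P-\hat P|^2+4\operatorname{tr}(Q_F-\kappa I)_+. \tag{D4}$$

Note that $v^TQ_\Phi v=|\partial_vD\Phi|^2$. By tameness, we can choose $\kappa=\kappa(B)$ with $2Q_\Phi\preceq\kappa I$.

*The minimum is small.* Translate the parameter so that $\mathbb{E}\theta=0$. By Lemma 8, choose $p$ with $\|p(Y_\delta)-\Phi(Y_\delta)\|\le\delta^3$. Put $\bar p(x)=\mathbb{E}p(x+\delta Z)$, and define $\bar\Phi$ likewise. For large enough $\ell$, the polynomial $\bar p$ is admissible.

Bessel's inequality in Hermite degrees one and two gives $\|D^j(\bar p-\bar\Phi)(m)\|\le C\delta$ for $j=1,2$. Tameness gives $|D^j(\bar\Phi-\Phi)|\le C\delta\sqrt d$. Hence

$$\|D^j(\bar p-\Phi)(m)\|\le C\delta,\qquad j=1,2.$$

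We bound the three terms of $\mathbb{E}\mathcal{L}(\bar p;m)$.

- Since $Q_{\bar p}\preceq2Q_\Phi+2Q_{\bar p-\Phi}$, the third is at most $C\delta^2d$.
- The first is then at most $C\omega^2d$, by (D4) and Lemmas 7(c) and 9.
- The second is at most $C\omega d$, because $|D\bar p^TD\bar p-P|_*\le|D\bar p-J^T|\,(|D\bar p|+\sqrt d)$ and $|P-\hat P|_*\le\sqrt{2d}\,|P-\hat P|$.

So the map $F$ computed by the algorithm satisfies $\mathbb{E}\mathcal{L}(F;m)\le C\omega d$.

*The computed map is nearly affine in $\theta$.* Let $u=F\circ\psi$. We have $\mathbb{E}|DF^TDF-P|_*\le C\omega d$. Restricting to the normal and tangent spaces gives

$$\|DF\,(I-P)\|^2\le C\omega,\qquad\mathbb{E}|Du^TDu-I|_*\le C\omega d. \tag{D5}$$

Since $D^2\psi$ is normal, $D^2u=D^2F[J,J]+DF\,(I-P)\,D^2\psi$. By (D4), (D5) and (2),

$$\frac1d\sum_a\mathcal{H}(F_a)=\|D^2u\|^2\le C\omega.$$

By (3), $Du$ is within $C\sqrt\omega$ of a constant matrix in $\|\cdot\|$.

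The squared distance from $Du$ to the set of matrices with orthonormal columns is at most $|Du^TDu-I|_*$. So by (D5), there is a fixed $V$ with $V^TV=I$ and $\|Du-V\|\le C\sqrt\omega$. A second application of (3) gives

$$\|u-\mathbb{E}u-V\theta\|\le C\sqrt\omega. \tag{D6}$$

*Principal components recover $\theta$.* For large $k$, the sample covariance of the monomials is so accurate that the sample and population covariances of $F$ differ by at most $\delta$ in nuclear norm, with probability at least $1-\delta$. Comparing $W$ with $V$ gives $\|(I-WW^T)(u-\mathbb{E}u)\|\le C\sqrt\omega$. By (D6), $\|(I-WW^T)V\theta\|\le C\sqrt\omega$.

Write $W^TV=UA_0$, with $U$ orthogonal and $0\preceq A_0\preceq I$. For every $x$,

$$|(W^TV-U)x|^2=|(I-A_0)x|^2\le x^T(I-A_0^2)x=|(I-WW^T)Vx|^2.$$

Hence $\|\hat\phi(m)-U\theta-\tau\|\le C\sqrt\omega$, with $\tau=W^T\mathbb{E}u$.

The corresponding bound at the sample points follows from the uniform sampling estimate, with the coefficients of $\hat\phi$, $U$ and $\tau$ as parameters. Choosing $\delta$ small in terms of $B$ and $\epsilon$ proves Theorem 4. $\square$
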